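# Beyond ultrametric OGP: the *symmetric* binary perceptron has overlap gaps at every density

Claude

*Autonomous unpublished manuscript*

**Abstract**

Stojnic [1] bounds the densities at which ultrametric overlap patterns disappear from the solution set of the symmetric binary perceptron (SBP). For margin $\kappa=1$ these bounds appear to level off near $1.6$. We ask what happens when the overlap matrix is arbitrary, and find that some pattern is then forbidden at *every* density $\alpha>0$.

With $k$ replicas, the first overlap gap appears at density $\Theta(\log k/k)$. Below this scale, every $k$-point subset of the cube has an exact isometric copy among the solutions. We determine the sharp asymptotics of the best union bound, and for $\kappa\le1$ we locate the true threshold within a factor $3.3$ of it.

With unrestricted $k$, the widest gap has half-width $(2+o(1))\sqrt{\psi(\kappa)\alpha/\log(1/\alpha)}$ as $\alpha\to0$, where $\psi(\kappa)=\mathbb E(|Z|-\kappa)_+^2$ for a standard normal $Z$. The union bound cannot detect gaps of this width. It can overestimate the threshold of a pattern by an arbitrarily large factor, even when applied to all subpatterns.

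**Index Terms: Symmetric binary perceptron; non-ultrametric OGP; union bound; metric embeddings.**

## 1 Introduction

The SBP asks for a sign vector lying in $\alpha n$ random slabs of half-width $\kappa$. It is a standard model for studying how the geometry of a solution set relates to the difficulty of finding a solution.

### 1.1 Satisfiability and algorithms

The capacity $\alpha_c(\kappa)$ equals its first moment bound [2, 3, 4], and $\alpha_c(1)\approx1.8159$. Efficient algorithms succeed at small densities [5, 6]. The main rigorous evidence for hardness in between comes from *overlap gap properties* (OGPs), which state that no tuple of solutions has overlaps close to a given pattern.

### 1.2 Relevant prior work

Equidistant patterns were studied in [7, 8]. The replica analysis of [9] predicts that their threshold stops decreasing at a finite number of replicas. Trees of solutions underlie the branching OGP [10], which is used in [11] to characterize Lipschitz algorithms for perceptrons. In [1], union bounds for ultrametric patterns with up to 12 replicas reach $1.6131$ at $\kappa=1$, and their limit is conjectured to be the algorithmic threshold. Chains of solutions are studied heuristically in [12].

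An OGP can occur in a tractable problem, as the shortest path example of [13] shows. Configurations in *arbitrary* dense subsets of the cube are studied in [14, 15]. We know of no earlier work that optimizes over all overlap patterns of the SBP.

### 1.3 Our contributions

We ask *how many replicas are needed to see an overlap gap of any shape, and how wide such a gap can be.* Let $\alpha_{gen_k}(\kappa)$ be the density at which the first $k$-replica pattern disappears, and let $\bar\alpha_{gen_k}(\kappa)$ be the best union bound on it.

- At $\kappa=1$, four replicas already give $\alpha_{gen_4}<1.49$, and eight give $\alpha_{gen_8}<1.19$ (Table 1).
- We have $\bar\alpha_{gen_k}\sim\Gamma(\kappa)\log k/k$ with an explicit $\Gamma$ (Theorem 1).
- The true threshold has the same order (Theorem 2). In particular, for $\kappa\le1$ and large $k$,
$$0.81\,\kappa^2\,\frac{\log k}{k}\le\alpha_{gen_k}(\kappa)\le2.62\,\kappa^2\,\frac{\log k}{k}.$$
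- We find the widest gap, including its constant (Theorem 3). For the worst pattern, moving each point separately to its nearest solution is an asymptotically optimal embedding.
- For general patterns, the union bound is not tight up to any constant factor (Corollary 1).

We do not determine the exact constant for $\alpha_{gen_k}$.

## 2 SBP – basics

### 2.1 Model and notation

Let $G\in\mathbb R^{m\times n}$, $m=\lfloor\alpha n\rfloor$, have independent standard normal entries and columns $g_j$. The solution set is
$$\mathcal S=\{x\in\{\pm1\}^n:\|Gx\|_\infty\le\kappa\sqrt n\}.$$
The limit $n\to\infty$ is always taken first, and "whp" means with probability tending to one. We omit integer parts that play no role. Logarithms are natural, $|\cdot|$ is the Euclidean norm, $C$ denotes absolute constants, and $\zeta$ denotes a standard Gaussian vector. Put
$$\ell(x)=-\log\mathbb P(|Z|\le x),\qquad\psi(x)=\mathbb E(|Z|-x)_+^2 .$$

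### 2.2 Standard tools

**(F1)** For a centered Gaussian vector $Y$, $\mathbb P(|Y_i|\le a_i\ \forall i)\ge\prod_i\mathbb P(|Y_i|\le a_i)$ [16].

**(F2)** If $F$ is $L$-Lipschitz, then $\mathbb P(F(\zeta)>\mathbb EF+Lt)\le e^{-t^2/2}$ and $\operatorname{Var}F(\zeta)\le L^2$ [17]. The transport inequality [18] gives $\mathbb E\operatorname{dist}^2(\zeta,K)\le-2\log\mathbb P(\zeta\in K)$ for closed $K$.

**(F3)** If $T$ is a compact set of unit vectors and $Y$ is a compact set of vectors of norm $r$, then [19]
$$\mathbb E\min_{v\in T}\max_{y\in Y}v^TGy\ge\mathbb E\max_{y\in Y}\langle\zeta,y\rangle-r\,\mathbb E\max_{v\in T}\langle\zeta,v\rangle .$$

**(F4)** Let $y\in[-1,1]^N$, $v_i\in\mathbb R^N$, $t_i\ge0$ and $\sum_ie^{-t_i^2/16}\le N/16$. Then some $y'\in[-1,1]^N$ has at least $N/2$ coordinates equal to $\pm1$ and satisfies $|\langle v_i,y'-y\rangle|\le t_i|v_i|$ for all $i$ [20].

**(F5)** Let $u$ be uniform on $\{\pm1\}^d$.

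- Every $\pm1$-valued $f$ differs from some $\pm u_c$ with probability at most $C_0(1-W_1(f))$, where $W_1$ is the degree-one Fourier weight and $C_0$ is absolute [21].
- If $v$ is $\rho$-correlated with $u$, $0\le\rho\le1$, and $T$ has measure $\epsilon$, then $\mathbb P(u,v\in T)\le\epsilon^{2/(1+\rho)}$ [22, Ch. 9].
- A convex $L$-Lipschitz $F$ has $\operatorname{Var}F(u)\le4L^2$ [17, Ch. 3].

### 2.3 Rounding and repair

Two routine lemmas turn approximate solutions into exact ones. Both assume $\alpha<1$.

**Lemma 1.** *Whp, for every $J\subset[n]$ and every $y\in[-1,1]^J$, some $s\in\{\pm1\}^J$ has $\|G_J(s-y)\|_\infty\le C(|J|/n)^{1/3}\sqrt n$.*

*Proof.* Use $\mathbb P(\chi_N^2\ge x)\le2^{N/2}e^{-x/4}$ and a union bound. Whp, for every $N$, every row of $G$ restricted to any $N$ columns has squared norm at most $20N\log(en/N)$.

Apply (F4) to the $N$ currently fractional coordinates, with $t_i=4\sqrt{\log(16n/N)}$. Each row sum moves by at most $C(N/n)^{1/3}\sqrt n$, and $N$ at least halves. Iterate and sum the errors. ∎

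**Lemma 2.** *For $\epsilon,\delta>0$ there is $\theta>0$ such that the following holds whp for a fixed set $J$ of $\epsilon n$ columns. Every $z$ with $|z|\le\theta\sqrt n$ admits $y\in[-1,1]^J$ with $\|z+G_Jy/\sqrt n\|_\infty\le\delta$.*

*Proof.* Choose $L$ with $\psi(L)\le\epsilon/16$, and then $\theta\le\epsilon/4$ with $L\theta/\delta\le\sqrt\epsilon/4$. If some $z$ fails, separation gives a unit vector $v$ with
$$\langle v,z\rangle>\delta\|v\|_1+\|G_J^Tv\|_1/\sqrt n .$$
Thus $v\in T=\{|v|=1,\ \|v\|_1\le\theta\sqrt n/\delta\}$ and $\|G_J^Tv\|_1<\epsilon n/4$. On the other hand,
$$\mathbb E\max_T\langle\zeta,v\rangle\le L\theta\sqrt n/\delta+\sqrt{m\psi(L)}\le\tfrac12\sqrt{\epsilon n}.$$
By (F3) and (F2), whp $\min_T\|G_J^Tv\|_1\ge(\sqrt{2/\pi}-\tfrac12-o(1))\epsilon n>\epsilon n/4$, so no $z$ fails. ∎

## 3 General OGP

### 3.1 Gen-OGP preliminaries

A *$k$-pattern* is a matrix $Q(\mu)=\mathbb E_\mu\sigma\sigma^T$, where $\mu$ is a law on $\{\pm1\}^k$. These are exactly the limits of overlap matrices of $k$ points of the cube.

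A pattern $Q$ is *$\eta$-forbidden* if whp no $X\in\{\pm1\}^{n\times k}$ with all columns in $\mathcal S$ has $X^TX/n$ within $\eta$ of $Q$ in every entry. It is *forbidden* if this holds for some $\eta>0$. Set
$$\alpha_{gen_k}(\kappa)=\inf\{\alpha:\text{some $k$-pattern is forbidden}\},$$
$$\eta_*(\kappa,\alpha)=\sup\{\eta:\text{some pattern, of any size, is $\eta$-forbidden}\}.$$

The union bound of [1, 7, 8] makes sense for every pattern. With $H(\mu)$ the Shannon entropy, put
$$H(Q)=\max_{Q(\mu)=Q}H(\mu),\qquad p(Q)=\mathbb P(\|N(0,Q)\|_\infty\le\kappa),\qquad\bar\alpha(Q)=\frac{H(Q)}{-\log p(Q)} .$$

*If $\alpha>\bar\alpha(Q)$, then $Q$ is forbidden.* Indeed, the rows of $X$ have one of polynomially many empirical laws $\mu$. Each $\mu$ contributes at most $e^{nH(\mu)}p(Q(\mu))^m$ to the expected number of feasible $X$. The function $H(\mu)+\alpha\log p(Q(\mu))$ is upper semicontinuous and negative on $\{Q(\mu)=Q\}$. By compactness it is uniformly negative on some window around $Q$.

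Hence $\alpha_{gen_k}\le\bar\alpha_{gen_k}:=\inf_Q\bar\alpha(Q)$, the infimum being over $k$-patterns.

### 3.2 Few replicas – subcubes

Index the replicas by $u\in\{\pm1\}^d$ and let
$$Q^{(d)}_{uv}=\langle u,v\rangle/d. \tag{1}$$
Here it is enough to keep one $u$ from each antipodal pair, so $k=2^{d-1}$.

If $Q(\mu)=Q^{(d)}$, then $\mathbb E(\sum_ua_u\sigma_u)^2=|\sum_ua_uu|^2/d$ for all coefficients $a_u$. So $u\mapsto\sigma_u$ is almost surely linear. A $\pm1$-valued linear function equals some $\pm u_c$, and therefore $H(Q^{(d)})\le\log2d$.

Also $p(Q^{(d)})=\mathbb P(\|\zeta\|_1\le\kappa\sqrt d)$ with $\zeta\in\mathbb R^d$. For $\kappa=1$, integrating $e^{-|x|^2/2}\le1-|x|^2/2+|x|^4/8$ over this $\ell_1$ ball gives
$$p(Q^{(d)})\le\frac{(2d/\pi)^{d/2}}{d!}\left(1-\frac{d^2}{(d+1)(d+2)}+\frac{d^3(d+5)}{2(d+1)(d+2)(d+3)(d+4)}\right).$$

**Table 1:** Upper bounds on $\alpha_{gen_k}(1)$.

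| $k$ | 4 | 8 | 16 |
|---|---|---|---|
| bound on $H$ | $\log6$ | $\log8$ | $\log10$ |
| bound on $p$ | 0.2986 | 0.1725 | 0.0922 |
| bound on $\alpha_{gen_k}(1)$ | **1.49** | **1.19** | **0.97** |

For $k=4$ the pattern can be taken to be four solutions with all overlaps $-1/3$.

### 3.3 $k$ replicas – the best union bound

Define the continuous function
$$\Gamma(\kappa)=\min_{0<t\le1}\frac{t}{\ell(\kappa/\sqrt t)}=\frac{\kappa^2}{\max_{x\ge\kappa}x^2\ell(x)} .$$
Taking $x=1$ gives $\Gamma(\kappa)<2.62\kappa^2$ for $\kappa\le1$. For large $\kappa$, $\Gamma(\kappa)=1/\ell(\kappa)$.

#### 3.3.1 Making an equidistant pattern rigid

An equidistant pattern has entropy of order $k$. We reduce this to order $\log k$ by adding only $o(k)$ replicas. The construction combines Chow's argument for threshold functions [23] with the known tensor-power bound on the sign rank of Hadamard matrices.

Fix $t\in(0,1]$ and let $r$ be minimal with $4^r\ge k$. Take independently a uniform sign $s$, a bit $\iota$ of mean $t$, and uniform $y,y'\in\{\pm1\}^r$. Write $y_S=\prod_{j\in S}y_j$. Let $\mu$ be the law of the vector with entries $\sigma_i=s(1-2z_i)$, where the bits $z_i$ are:

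- (a) $z_0=0$;
- (b) $\iota\mathbf 1\{y=a\}$ and $\iota\mathbf 1\{y'=a\}$, for all $a\in\{\pm1\}^r$;
- (c) $z_{S,T}=\iota\mathbf 1\{y_S=y'_T=1\}$, for all disjoint $S,T\subset[r]$;
- (d) $\iota\mathbf 1\{L_{a,a'}<0\}$, where $L_{a,a'}=\prod_{j\le r}(1-a_jy_j-a_j'y_j')$, for $k'$ distinct pairs $(a,a')$.

Here $k'=k-1-2^{r+1}-3^r=k-o(k)$, so there are $k$ replicas in total.

Suppose $Q(\nu)=Q(\mu)$, and put $z_i=(1-\sigma_0\sigma_i)/2$. All moments $\mathbb Ez_i$ and $\mathbb Ez_iz_j$ agree under $\nu$ and $\mu$. We show that the whole law of $z$ agrees.

Within each family in (b), the bits are mutually exclusive and have total mass $t$. Each of the $4^r$ cross pairs has mass $t4^{-r}$. This determines the joint law of the bits (b).

Next, suppose some bits have the same joint law under $\nu$ and $\mu$. Let $L$ be an affine function of them that is almost surely nonzero, and suppose $z_i=\mathbf 1\{L>0\}$ under $\mu$. Then
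$$\mathbb E_\nu(L_+-z_iL)=\mathbb E_\mu(L_+-z_iL)=0 .$$
The integrand is nonnegative, so $z_i=\mathbf 1\{L>0\}$ under $\nu$ as well.

This determines (c), using $L=\iota(y_S+y_T')-1$. Since $\iota y_Sy'_T=4z_{S,T}-\iota(1+y_S+y'_T)$, the function $L=-\iota L_{a,a'}-(1-\iota)$ is affine in the bits (b) and (c). So (d) is determined too, and
$$H(Q(\mu))\le2\log2+t\log4^r=t\log k+O(1). \tag{2}$$

The $j$-th factor of $L_{a,a'}$ is negative exactly when $(y_j,y'_j)=(a_j,a'_j)$. The four resulting sign functions on $\{\pm1\}^2$ are orthonormal, and hence so are their tensor products. The replicas (d) therefore have overlap matrix $tI+(1-t)\mathbf 1\mathbf 1^T$. Conditioning on the common Gaussian component gives
$$-\log p(Q(\mu))\ge k'\,\ell(\kappa/\sqrt t). \tag{3}$$

#### 3.3.2 Optimality

**Theorem 1.** *For every $\kappa>0$, as $k\to\infty$,*
$$\bar\alpha_{gen_k}(\kappa)=(\Gamma(\kappa)+o(1))\frac{\log k}{k}.$$
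*In particular, some pattern is forbidden at every positive density.*

*Proof.* The upper bound follows from (2) and (3).

For the lower bound take any $Q=Q(\mu)$. Call an atom heavy if its mass is at least $k^{-1}\log^3k$, and let $t$ be the total mass of the other atoms. Then $H(Q)\ge t\log(k/\log^3k)$. Symmetrizing $\mu$ also gives $H(Q)\ge\log2$.

Write $N(0,Q)=\sum_\sigma\sqrt{\mu(\sigma)}\,\zeta_\sigma\sigma$ and fix $\delta\in(0,\kappa)$. There are at most $k/\log^3k$ heavy atoms. If all of them have $|\zeta_\sigma|\le\delta/\sqrt k$, they contribute at most $\delta$ to each coordinate. Applying (F1) to the remaining sum gives, uniformly in $\mu$,
$$-\log p(Q)\le O\!\left(\frac{k}{\log^2k}\right)+\frac{kt}{\Gamma(\kappa-\delta)}\le\left(\frac1{\Gamma(\kappa-\delta)}+o(1)\right)\frac{kH(Q)}{\log k}.$$
Let $\delta\to0$. ∎

### 3.4 $k$ replicas – absence of gen-OGP

We now construct every pattern at densities of order $\log k/k$.

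Call the $2^{k-1}$ sign vectors $\sigma_c$ with first entry $1$ *colors*. Choosing $X$ amounts to giving each $j\in[n]$ a color $c_j$ and a sign $s_j$, so that row $j$ of $X$ is $s_j\sigma_{c_j}^T$. Fix a law $w$ on the colors, supported on $d$ of them. Define $A\in\mathbb R^{k\times d}$ and $\Xi\in\mathbb R^{m\times d}$ by their columns,
$$A_c=\sqrt{w_c}\,\sigma_c,\qquad\Xi_c=\frac1{\sqrt{w_cn}}\sum_{j:c_j=c}s_jg_j ,$$
and let $K_a=\{x\in\mathbb R^d:\|Ax\|_\infty\le a\}$. Since $GX/\sqrt n=\Xi A^T$, we need all rows of $\Xi$ to lie in $K_\kappa$.

We process the columns in blocks, each block correcting earlier noise, as in [24]. For a single solution, the use of signs to simulate a controlled Brownian motion is due to [25]; see also [26]. The factor $\log k$ will come from choosing the color as well as the sign.

#### 3.4.1 Steering with colors

Let $R_D=\mathbb E\max_{i\le D}|\zeta_i|$, so that $R_1=\sqrt{2/\pi}$ and $R_D\sim\sqrt{2\log D}$. Put
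$$\Lambda(B)=\min_{D\ge1}\left(\frac{\sqrt B}{R_D}+\frac{\sqrt{D-1}}{R_1}\right)^2 .$$
The choices $D=\lceil B/\log^2B\rceil$ and $D=1$ give
$$\Lambda(B)\le(1+o(1))\frac{B}{2\log B},\qquad\Lambda(kx)\le2\max(x,\sqrt x)\frac{k}{\log k}. \tag{4}$$
The first bound holds as $B\to\infty$. The second holds for large $k$ and all $x>0$, using $D=1$ when $x\le\log^{-2}k$.

**Lemma 3.** *Let $v_c\in\mathbb R^m$ satisfy $\sum_cw_cv_cv_c^T\preceq\beta I$ and $|v_c|^2\le\beta B$, where $\beta\Lambda(B)\le1$. There is a randomized rule assigning a color $c$ and a sign $s$ to $g\sim N(0,I_m)$ such that $c\sim w$ and $\mathbb E[sg\mid c]=v_c$. The rule sees only the projection of $g$ onto the span of the $v_c$.*

*Proof.* Let $R=\sqrt{\beta B}$, and let $D$ attain $\Lambda(B)$. We first use a best-of-$D$ rule, similar to the greedy encoder of [27].

Draw $c_1,\dots,c_D$ independently from $w$. With $e_i$ the standard basis of $\mathbb R^D$, form the unit vectors
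$$\tilde v_i=\Big(v_{c_i}/R,\ \sqrt{1-|v_{c_i}|^2/R^2}\;e_i\Big)\in\operatorname{span}(v_c)\oplus\mathbb R^D .$$
Let $M$ be their Gram matrix. Take a polar decomposition $\tilde V=OM^{1/2}$, where $O$ has orthonormal columns $o_i$ in the same space. Since $|\sqrt x-1|\le|x-1|$,
$$|o_i-\tilde v_i|^2=\big((M^{1/2}-I)^2\big)_{ii}\le\sum_{j\ne i}M_{ij}^2 .$$
Given $c_i$, the right side has mean at most $(D-1)\beta/R^2$.

Extend $g$ to $\tilde g$ by $D$ fresh Gaussian coordinates. Let $i$ maximize $|\langle o_i,\tilde g\rangle|$, and output $c=c_i$ and $s=\operatorname{sign}\langle o_i,\tilde g\rangle$. The index $i$ is uniform and independent of the list. Given both, $s\tilde g$ has mean $R_Do_i$. Hence $c\sim w$ and
$$\mathbb E[sg\mid c]=\frac{R_D}{R}(v_c+\varepsilon_c),\qquad|\varepsilon_c|\le\sqrt{(D-1)\beta},$$
with $\varepsilon_c$ in the span.

Use this rule with probability $q=R/R_D$. Otherwise draw $c\sim w$ independently of $g$. Mixing $s=-\operatorname{sign}\langle\varepsilon_c,g\rangle$ with a fair sign produces any mean of norm at most $R_1$ in the direction $-\varepsilon_c$. The hypothesis gives $|\varepsilon_c|\le(1-q)R_1$, so the error can be cancelled exactly. ∎

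Say that a random $u\in\mathbb R^d$ has *cost $B$* if
$$\mathbb Euu^T\preceq I\quad\text{and}\quad\mathbb Eu_c^2\le Bw_c\ \text{ for all }c .$$
A *schedule* consists of lengths $\tau_1,\dots,\tau_{J+1}>0$ with sum $1$ and corrections $u_j=u_j(\zeta_1,\dots,\zeta_j)$ of cost $B_j$, $j\le J$. Here the $\zeta_j$ are independent standard Gaussians in $\mathbb R^d$. Its *output* is
$$\xi=\sum_{j\le J}\sqrt{\tau_j}(\zeta_j-u_j)+\sqrt{\tau_{J+1}}\,\zeta_{J+1}.$$
It is *admissible* at density $\alpha$ if $\beta_j\Lambda(B_j)<1$ for all $j\le J$, where $\beta_j=\alpha\tau_j/\tau_{j+1}^2$.

**Lemma 4.** *Given an admissible schedule, colors and signs can be chosen so that whp each color $c$ is used $w_cn+o(n)$ times and $\|\Xi-\Xi'\|_F=o(\sqrt n)$. The rows of $\Xi'$ are independent copies of $\xi$.*

*Proof.* Block $j$ has $\tau_jn$ columns. Apply Lemma 3 independently to each of them, with targets $v_c$ determined by the past.

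Let $P$ project onto the span of the targets, which has dimension at most $d$. Suppose $N_c$ columns receive color $c$. By Chebyshev's inequality, their signed $P$-components sum to $\tau_jw_cnv_c+O_{\mathbb P}(\sqrt n)$.

The rule does not see the other components. These therefore sum to $\sqrt{N_c}(I-P)Z_{j,c}$. After completion by fresh Gaussians in the range of $P$, the matrix $Z_j\in\mathbb R^{m\times d}$ is standard Gaussian and independent of the past. So block $j$ adds to $\Xi_c$ the vector
$$\tau_j\sqrt{w_cn}\,v_c+\sqrt{\tau_j}\,Z_{j,c}+o_{\mathbb P}(\sqrt n).$$

Use zero targets in block 1. Let $U_j\in\mathbb R^{m\times d}$ be obtained by applying $u_j$ to $(Z_1,\dots,Z_j)$ row by row. In block $j+1$ use
$$v_c=-\frac{\sqrt{\tau_j}}{\tau_{j+1}\sqrt{w_cn}}\,U_{j,c}.$$
By the law of large numbers, $|v_c|^2\le\beta_jB_j+o_{\mathbb P}(1)$ and
$$\Big\|\sum_cw_cv_cv_c^T\Big\|=\frac{\tau_j}{\tau_{j+1}^2n}\|U_j^TU_j\|\le\beta_j+o_{\mathbb P}(1).$$
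Thus Lemma 3 applies whp, and otherwise we use zero targets. Summing over the blocks proves the claim. ∎

#### 3.4.2 Two corrections

The first correction uses the cosine-squared stationary law of Brownian motion conditioned to stay in an interval. For stationary walks and this density in vector balancing, see [28, 29]. The time-reversal step is from [30], and conditioning a control on its driving noise is also used in [25, 26].

**Lemma 5.** *For $a,\tau,\theta>0$ and $J_0\ge1$, there are corrections $u_1,\dots,u_{J_0}$ of cost $\pi^2\tau k/(4a^2)$ such that*
$$\mathbb E\operatorname{dist}^2\Big(\sum_{j\le J_0}\sqrt\tau(\zeta_j-u_j),\,K_a\Big)\le\theta .$$

*Proof.* Fix $0<x_0<a$. Let $e^{-V}$ be the even probability density with $V'(x)=\frac\pi a\tan\frac{\pi x}{2a}$ on $[-x_0,x_0]$ and with $V'$ extended continuously by constants. Then $V''\le\frac{\pi^2}{2a^2}+\frac12V'^2$. Integration by parts gives $\mathbb EV'^2=\mathbb EV''$, so $\mathbb EV'^2\le\pi^2/a^2$.

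Let $Y_0\in\mathbb R^k$ have independent coordinates with this density. With $W$ an independent Brownian motion in $\mathbb R^d$, solve
$$dY_t=A\,dW_t-\tfrac12AA^TV'(Y_t)\,dt,$$
where $V'$ acts coordinatewise. On each translate of the range of $A$, this is a Langevin diffusion with bounded Lipschitz drift. It is stationary and reversible.

Let $\sqrt\tau\zeta_j$ be the increment of $W$ on $[(j-1)\tau,j\tau]$, and put
$$\zeta_j'=\frac1{2\sqrt\tau}\int_{(j-1)\tau}^{j\tau}A^TV'(Y_t)\,dt .$$
The increment of $Y$ on this interval is $\sqrt\tau A(\zeta_j-\zeta_j')$. The coordinates of $V'(Y_t)$ are independent and centered, and $|A_c|^2=kw_c$. Cauchy–Schwarz therefore gives $\mathbb E\zeta_{j,c}'^2\le\pi^2\tau kw_c/(4a^2)$.

Reversing time on the interval negates the increment of $Y$ and fixes $\zeta'_j$, so these two vectors are uncorrelated. It follows that $\mathbb E\langle A^Ty,\zeta_j'\rangle^2\le|A^Ty|^2$ for every $y$. Since $\zeta'_j$ lies in the range of $A^T$, we get $\mathbb E\zeta_j'\zeta_j'^T\preceq I$.

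Set $u_j=\mathbb E[\zeta_j'\mid\zeta_1,\dots,\zeta_{J_0}]$. It depends only on $\zeta_1,\dots,\zeta_j$, and it has the stated cost by Jensen's inequality. Let $x=\sum_j\sqrt\tau(\zeta_j-u_j)$. Since $Y_0$ is centered and independent of $W$, we have $Ax=\mathbb E[Y_{J_0\tau}\mid\zeta_1,\dots,\zeta_{J_0}]$. The density has exponential tails of rate $V'(x_0)$, so
$$\mathbb E(\|Ax\|_\infty-a)_+^2\le2k/V'(x_0)^2 .$$
Shrinking the component of $x$ in the range of $A^T$ shows that $\operatorname{dist}(x,K_a)\le C_A(\|Ax\|_\infty-a)_+$, with $C_A$ depending only on $A$. Let $x_0\uparrow a$. ∎

**Lemma 6.** *For $0<\gamma\le\frac12$ and $L\ge1$, some $u(\zeta)$ of cost $C_\gamma k\,e^{-(1-\gamma)^2L^2/2}$ satisfies $\zeta-u\in K_L$ almost surely.*

*Proof.* The maps $u\in L^2$ with $\zeta-u\in K_L$ and $\mathbb Euu^T\preceq I$ form a convex, weakly compact set. By the minimax theorem it suffices to do the following: given weights $\nu_c\ge0$ with $\sum_c\nu_cw_c=1$, find such a map for which $\sum_c\nu_c\mathbb Eu_c^2$ is at most the stated cost.

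Partition the colors into $S_0=\{\nu_c<\gamma^{-4}\}$ and $S_i=\{\gamma^{-4i}\le\nu_c<\gamma^{-4i-4}\}$, $i\ge1$. Then $w(S_i)\le\gamma^{4i}$. Let $\zeta-u$ be the Euclidean projection of $\zeta$ onto the product set
$$\{x:\|A_{S_i}x_{S_i}\|_\infty\le(1-\gamma)\gamma^iL\ \text{ for all }i\}\subset K_L .$$
The map $u$ is odd and 1-Lipschitz, so $\mathbb Euu^T\preceq I$ by (F2). The rows of $A_{S_i}$ have norm at most $\gamma^{2i}$. By (F1) and (F2),
$$\sum_c\nu_c\mathbb Eu_c^2\le2k\sum_{i\ge0}\gamma^{-4i-4}\,\ell\big((1-\gamma)\gamma^{-i}L\big).$$
Finally use $\ell(x)\le3e^{-x^2/2}$ for $x\ge\frac12$. ∎

#### 3.4.3 Realizing all patterns

**Lemma 7.** *There is a function $\underline\Gamma(\kappa)\ge8\kappa^2/\pi^2$, with $\underline\Gamma(\kappa)\ge e^{(1-o(1))\kappa^2/2}$ as $\kappa\to\infty$, that has the following property. For $0<\lambda<\underline\Gamma(\kappa)$ there are $a<\kappa$ and $k_0$ such that, for all $k\ge k_0$, all $w$ and all $\theta>0$, some schedule is admissible at $\alpha=\lambda\log k/k$ and has $\mathbb E\operatorname{dist}^2(\xi,K_a)\le\theta$.*

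*Proof.* Fix $a=a_0+a_1<\kappa$, $\gamma\le\frac12$ and $J_0\ge0$. Use $J_0$ blocks of length $\tau$, followed by blocks of lengths $\tau\gamma^{4i}$, $0\le i\le J_1$. Normalization forces $\frac1{J_0+2}\le\tau\le\frac1{J_0+1}$.

Correct the first $J_0$ blocks by Lemma 5 with half-width $a_0$. For these blocks $\beta=\alpha/\tau$, so (4) gives
$$\beta\Lambda(B)\le(1+o_k(1))\,\frac{\lambda\pi^2}{8a_0^2}. \tag{5}$$

Correct each later block $i<J_1$ by Lemma 6 with $L_i=(1-\gamma)\gamma^{-i}a_1/\sqrt\tau$, assuming $L_0\ge1$. The corrected contributions of these blocks sum to a point of $K_{a_1}$. Here $\beta=\alpha\gamma^{-4i-8}/\tau$. Use the first bound in (4) for $i=0$. For $i\ge1$ use the second, together with $\gamma^{-2i}/4\ge\frac12+\gamma^{-2i}/8$. For large $k$ this gives, uniformly in $i$, $J_1$ and $w$,
$$\beta\Lambda(B)\le C_\gamma'\,\lambda\,\tau^{-1}\exp\big(-(1-\gamma)^4a_1^2/(2\tau)\big). \tag{6}$$
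The last block is uncorrected. Its mean square $d\tau\gamma^{4J_1}$ is arbitrarily small for large $J_1$.

It remains to make (5) and (6) smaller than one. If $\lambda<8\kappa^2/\pi^2$, take $a_0$ close to $\kappa$, and then $J_0$ large. For large $\kappa$ one may instead take $J_0=0$, $a_0=0$ and $a_1=\kappa-1$. This allows $\lambda$ up to $c_\gamma e^{(1-\gamma)^4(\kappa-1)^2/2}$, for any fixed $\gamma$. ∎

**Theorem 2.** *Let $\lambda<\underline\Gamma(\kappa)$, $k\ge k_0(\kappa,\lambda)$ and $\alpha\le\lambda\log k/k$. Whp, for every $k$ points of $\{\pm1\}^n$, some signed permutation of the coordinates maps all of them into $\mathcal S$. Consequently, with Theorem 1,*
$$\frac{8\kappa^2}{\pi^2}\le\underline\Gamma(\kappa)\le\liminf_{k\to\infty}\frac{k\,\alpha_{gen_k}(\kappa)}{\log k}\le\limsup_{k\to\infty}\frac{k\,\alpha_{gen_k}(\kappa)}{\log k}\le\Gamma(\kappa).$$
*Both $\log\underline\Gamma(\kappa)$ and $\log\Gamma(\kappa)$ are asymptotic to $\kappa^2/2$ as $\kappa\to\infty$.*

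*Proof.* Up to signed row permutations, $X$ is determined by its color counts $(n_c)$. We realize all count vectors simultaneously.

Take $a$ from Lemma 7 for some $\lambda'\in(\lambda,\underline\Gamma)$. Choose $\epsilon,\delta>0$ with $\lambda/(1-\epsilon)<\lambda'$ and
$$a+2^{k-1}(\delta+C\epsilon^{1/3})\le\kappa, \tag{7}$$
where $C$ is the constant of Lemma 1.

The open sets $\mathcal O_w=\{w':w'_c>(1-\epsilon/2)w_c\text{ whenever }w_c>0\}$ cover the simplex of laws on colors. Take a finite subcover. Let $w_{\min}$ be the least positive weight among its centers $w$, and put $\epsilon'=\epsilon w_{\min}/8$.

Reserve the last $\epsilon n$ columns and cut them into consecutive cells of size $\epsilon'n$. Whp Lemma 1 holds, and Lemma 2 holds for every full cell with a common $\theta$.

For each of the finitely many $w$, apply Lemmas 7 and 4 to the unreserved columns, with $\mathbb E\operatorname{dist}^2(\xi,K_a)\le\theta^2/2$. Project the rows of $\Xi$ onto $K_a$. Whp the contribution of these columns to $GX/\sqrt n$ then has the form
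$$Y+\sum_{c:w_c>0}z_c\sigma_c^T,\qquad\max_{i,j}|Y_{ij}|\le a,\quad|z_c|\le\theta\sqrt n .$$
Their color counts are $n_c'=(1-\epsilon)w_cn+o(n)$, with $n'_c=0$ if $w_c=0$.

Now let $(n_c/n)\in\mathcal O_w$ be arbitrary. Split the reserve into intervals of lengths $n_c-n'_c$, one for each color. If $w_c>0$, the interval has length at least $3\epsilon'n$ and so contains a full cell. On that cell use Lemma 2 to cancel $z_c$ up to error $\delta$. Set all other reserve variables to zero, and round each interval by Lemma 1.

The color counts are now exact. By (7), every column of the resulting matrix is a solution. ∎

### 3.5 Arbitrarily many replicas – the widest gap

In this section $\kappa$ is fixed and $\alpha$ is small. Put
$$\eta_0=2\sqrt{\frac{\psi(\kappa)\,\alpha}{\log(1/\alpha)}} .$$

#### 3.5.1 Distance to the nearest solution

**Lemma 8.** *Fix $\lambda>1$. For small $\alpha$, any given point of the cube is whp within Hamming distance $(\lambda\eta_0/4+2\alpha)n$ of $\mathcal S$.*

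*Proof.* By symmetry take the point $\mathbf 1$. Let $\epsilon=\lambda\eta_0/4$, $a=\kappa-C(2\alpha)^{1/3}$ and $z=G\mathbf 1/\sqrt n$. We seek $y$ in the polytope $\mathcal P=\{y\in[0,1]^n:\sum_jy_j=\epsilon n\}$ with $\|G(\mathbf 1-2y)\|_\infty\le a\sqrt n$.

If there is none, separation gives a unit vector $v$ with
$$\frac2{\sqrt n}\max_{y\in\mathcal P}v^TG(y-\epsilon\mathbf 1)<(1-2\epsilon)\langle v,z\rangle-a\|v\|_1\le\Big(\sum_i(|z_i|-a)_+^2\Big)^{1/2}.$$
The right side is whp $(\sqrt{\alpha\psi(a)}+o(1))\sqrt n$.

Apply (F3) and (F2) to the vertices of $\mathcal P-\epsilon\mathbf 1$. Whp, for all unit $v$, the left side is at least $2(\mathcal I(\epsilon)-\sqrt{\alpha\epsilon}-o(1))\sqrt n$. Here $\mathcal I(\epsilon)\sim\epsilon\sqrt{2\log(1/\epsilon)}$ is the integral of $Z$ over its upper tail of probability $\epsilon$. Since $2\mathcal I(\epsilon)\sim\lambda\sqrt{\alpha\psi(\kappa)}$, the two estimates are incompatible for small $\alpha$. So a suitable $y$ exists.

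Replace $y$ by a vertex of $\{y'\in\mathcal P:Gy'=Gy\}$. Such a vertex has at most $m+1$ fractional coordinates. Round these by Lemma 1. ∎

#### 3.5.2 Structure of approximate subcubes

For the converse we use the pattern (1) with all $2^d$ replicas. Row $j$ of $X$ is then a Boolean function $f_j$ on $\{\pm1\}^d$.

A *$b$-frame* consists of a set $\mathcal B\subset[n]$ of size $bn$ and, for each $j\notin\mathcal B$, a function $\chi_j(u)=\pm u_{c_j}$. Each index $c$ may be used at most $2n/d$ times.

**Lemma 9.** *For $\gamma\in(0,1)$ there is $b_\gamma$ such that the following holds for all $d$ and all $\eta<1/b_\gamma$. If $X^TX/n$ is entrywise within $\eta$ of $Q^{(d)}$, then some $b_\gamma\eta$-frame satisfies*
$$\frac1n\sum_{j\notin\mathcal B}\mathbb P_u(f_j\ne\chi_j)\le\frac{1+\gamma}{1-\gamma}\cdot\frac\eta4 .$$

*Proof.* Let $W_i$ be the degree-$i$ Fourier weight averaged over the $f_j$. Averaging the hypothesis over $\rho$-correlated pairs $(u,v)$ gives
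$$\Big|\sum_iW_i\rho^i-\rho\Big|\le\eta. \tag{8}$$
The choices $\rho=0$ and $\rho=\frac12$ give $W_0\le\eta$ and $\sum_{i\ge2}W_i\le6\eta$. By (F5), $f_j$ differs from some $\chi_j=\pm u_{c_j}$ on a set $T_j$ of measure $\epsilon_j$, where the average $\bar\epsilon$ of the $\epsilon_j$ is at most $7C_0\eta$.

To obtain the sharp constant, take $\rho$ near $1$. The event $f_j(u)\ne f_j(v)$ is the symmetric difference of two events:

- $\chi_j(u)\ne\chi_j(v)$, which has probability $(1-\rho)/2$;
- exactly one of $u,v$ lies in $T_j$, which by (F5) has probability at least $2(\epsilon_j-\epsilon_j^{2/(1+\rho)})$.

The first event is independent of $u$, and it is also independent of $v$. So the intersection has probability at most $(1-\rho)\epsilon_j$. With (8), this gives
$$\frac4n\sum_j\big(\epsilon_j-\epsilon_j^{2/(1+\rho)}\big)\le\eta+4(1-\rho)\bar\epsilon .$$
Fix $\rho<1$ with $28C_0(1-\rho)\le\gamma$, and let $\epsilon_0=\gamma^{(1+\rho)/(1-\rho)}$. The rows with $\epsilon_j\le\epsilon_0$ then satisfy the required bound. There are at most $\bar\epsilon n/\epsilon_0$ other rows. Put them in $\mathcal B$.

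Let $S$ be the set of indices used more than $2n/d$ times, and let $\phi$ be the fraction of rows using them. Compare a uniform $u$ with the point obtained by flipping its coordinates in $S$. The hypothesis gives
$$\phi-2\bar\epsilon\le|S|/d+\eta/2\le\phi/2+\eta/2 .$$
So $\phi\le\eta+4\bar\epsilon$. Put these rows in $\mathcal B$ too, and pad $\mathcal B$ to size $b_\gamma\eta n$. ∎

#### 3.5.3 Approximate subcubes cannot consist of solutions

The function $\Theta(x)=\sqrt{\alpha x}+x\sqrt{2\log(2e/x)}$ is increasing and concave on $[0,1]$.

**Lemma 10.** *Let $\alpha,b,\epsilon\in(0,1)$, and suppose*
$$\omega:=\sqrt{\alpha\,\mathbb E(\sqrt{1-b}\,|Z|-\kappa)_+^2}>b+2\Theta(\epsilon).$$
*For large $d$, whp no $X$ with all columns in $\mathcal S$ has a $b$-frame with $\frac1n\sum_{j\notin\mathcal B}\mathbb P_u(f_j\ne\chi_j)\le\epsilon$.*

*Proof.* For a frame put $z_u=n^{-1/2}\sum_{j\notin\mathcal B}\chi_j(u)g_j=GMu$. The matrix $M\in\mathbb R^{n\times d}$ has orthogonal columns and $\|M\|\le\sqrt{2/d}$. Let $\Delta_u$ have coordinates $\operatorname{sign}(z_{u,i})(|z_{u,i}|-\kappa)_+$.

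There are at most $(2d+1)^n$ frames. Write $\delta_d=\sqrt{\log(2d+1)/d}$. We prove three estimates that hold whp, the first two for all frames at once.

*(i) The violations have their typical size.* Let $\Psi_1=\mathbb E_u\big||\Delta_u|-\omega\sqrt n\big|$. Its mean is $o(\sqrt n)$, because $z_u\sim N(0,(1-b)I_m)$. It is $\sqrt{2/d}$-Lipschitz in $G$, because $\mathbb E_u|(G-G')Mu|\le\|(G-G')M\|_F$. By (F2) and a union bound,
$$\Psi_1\le C\delta_d\sqrt n .$$

*(ii) The columns in $\mathcal B$ help little.* Condition on the columns outside $\mathcal B$. We may assume that their operator norm is at most $3\sqrt n$, since whp $\|G\|\le3\sqrt n$. For a unit vector $e$,
$$\langle\Delta_u,e\rangle=F(u)-F(-u),\qquad F(u)=\sum_i|e_i|\big(\operatorname{sign}(e_i)z_{u,i}-\kappa\big)_+ .$$
The function $F$ is convex and $3\sqrt{2n/d}$-Lipschitz. By (F5), $\mathbb E_u|\langle\Delta_u,e\rangle|\le C\sqrt{n/d}$.

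Hence $\Psi_2=\sum_{j\in\mathcal B}\mathbb E_u|\langle\Delta_u,g_j\rangle|$ is $Cn/\sqrt d$-Lipschitz in $G_{\mathcal B}$. Its conditional mean is at most $bn(\omega\sqrt n+\Psi_1)$. By (F2), a union bound and (i),
$$\Psi_2\le(b\omega+C\delta_d)n^{3/2}.$$

*(iii) Few flips move little.* There are at most $(2en/N)^N$ signed sums of $N$ columns, each distributed as $\sqrt N\zeta$. Apply (F2) with $t=\sqrt{2N\log(2en/N)}+\log n$. Whp, for all $N$, every such sum has norm at most $n(\Theta(N/n)+o(1))$.

Now suppose $X$ is as in the statement, with columns $x_u\in\mathcal S$. Let $J_u=\{j\notin\mathcal B:f_j(u)\ne\chi_j(u)\}$. Since $\langle\Delta_u,z_u\rangle=|\Delta_u|^2+\kappa\|\Delta_u\|_1$, feasibility gives
$$|\Delta_u|^2\le\Big\langle\Delta_u,\,z_u-\frac{Gx_u}{\sqrt n}\Big\rangle\le\frac1{\sqrt n}\sum_{j\in\mathcal B}|\langle\Delta_u,g_j\rangle|+\frac{2|\Delta_u|}{\sqrt n}\Big|\sum_{j\in J_u}\chi_j(u)g_j\Big| .$$
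Divide by $\max(|\Delta_u|,\omega\sqrt n)$. The left side becomes at least $\omega\sqrt n-2\big||\Delta_u|-\omega\sqrt n\big|$. Average over $u$, and use (i)–(iii) and the concavity of $\Theta$. This yields
$$\omega\le b+2\Theta(\epsilon)+C\delta_d(1+1/\omega)+o(1),$$
which is false for large $d$. ∎

#### 3.5.4 The sharp width

**Theorem 3.** *For every $\kappa>0$, as $\alpha\to0$,*
$$\eta_*(\kappa,\alpha)=(2+o(1))\sqrt{\frac{\psi(\kappa)\,\alpha}{\log(1/\alpha)}} .$$
*The subcube patterns $Q^{(d)}$ attain this asymptotic.*

*Proof.* Given any pattern, choose cube points whose overlaps converge to it. Move each point to a nearby solution by Lemma 8. Each overlap changes by at most $\lambda\eta_0+8\alpha$. Since $\lambda>1$ is arbitrary, $\eta_*\le(1+o(1))\eta_0$.

Conversely, fix $\lambda<1$ and choose $\gamma$ with $\lambda'=\lambda\frac{1+\gamma}{1-\gamma}<1$. Put $\eta=\lambda\eta_0$, $b=b_\gamma\eta$ and $\epsilon=\lambda'\eta_0/4$. As $\alpha\to0$,
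$$\omega\sim\sqrt{\alpha\psi(\kappa)},\qquad b=o(\sqrt\alpha),\qquad2\Theta(\epsilon)\sim\lambda'\sqrt{\alpha\psi(\kappa)} .$$
By Lemmas 9 and 10, $Q^{(d)}$ is $\eta$-forbidden for small $\alpha$ and large $d$. ∎

### 3.6 Gen-OGP – union bound connection

The conjectures in [1] predict that union bounds are tight in the limit of deep ultrametric patterns. For an individual general pattern they can be far from tight.

**Corollary 1.** *For every $\kappa$ there is $c_\kappa>0$ such that, for all small $\alpha$, some pattern is forbidden at density $\alpha$ although each of its principal submatrices $Q'$ has*
$$\bar\alpha(Q')\ge c_\kappa\sqrt{\alpha\log(1/\alpha)} .$$

*Proof.* Let $Q(\mu)$ be $\eta$-forbidden with $\eta=\eta_0/2$. Flip each coordinate of $\sigma\sim\mu$ independently with probability $\eta/8$. The entries of the pattern move by at most $\eta/2$, so the new pattern is $\eta/2$-forbidden.

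Any $k'$ coordinates now have entropy at least $k'(\eta/8)\log(8/\eta)$. By (F1), $-\log p(Q')\le k'\ell(\kappa)$. Dividing gives the claim. ∎

After minimizing over all $k$-patterns, however, Theorem 2 shows that the union bound has the right order. We expect that it also has the right constant.

**Conjecture 1.** *For every $\kappa>0$, $\alpha_{gen_k}(\kappa)\sim\Gamma(\kappa)\log k/k$ as $k\to\infty$.*

## 4 Conclusion

Without the ultrametric restriction, the SBP has overlap gaps at every density. As $\alpha\to0$, the smallest forbidden pattern has $\Theta(\alpha^{-1}\log\alpha^{-1})$ replicas, and the widest gap is given by Theorem 3.

These gaps persist where efficient algorithms succeed, so they are not hardness results. They also leave the conjectures of [1] open. They show that any identification of the algorithmic threshold with an OGP threshold of the SBP must depend on the *shape* of the forbidden pattern.
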